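# Duality gap thresholds for determining optimal faces from iterates in unimodular linear programming

Claude

*Autonomous unpublished manuscript*

For a linear program with $n$ variables, a unimodular matrix and integer data, Mizuno, Saigal and Orlin gave a rule that reads one near optimal primal–dual pair and returns a face of optimal solutions. We determine how small the duality gap must be, in the worst case, for any deterministic rule that reads the iterates but not the columns of the matrix. For one pair the threshold has order $1/n$, and their bound is asymptotically best possible. For a whole trajectory in a fixed $\ell_\infty$ neighborhood of the central path it has order $n^{-1/2}$. In a fixed $\ell_2$ neighborhood it is $n^{-1/3}$ up to a factor $O(\log^{4/3}n)$. For the central path read to a fixed relative accuracy it has order exactly $n^{-1/3}$. Two iterates suffice for the positive results. The examples are minimum cost flow problems, and at the price of a factor $O(\log^2 n)$ they also defeat randomized rules.

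*Key words:* Linear programming, unimodular, optimal face, stopping rules, indicators, lower bounds.

## 1. Introduction

Let $A$ be a unimodular matrix with $n$ columns, let $b$ and $c$ be integral, and consider the problem

$$\text{Minimize } c^Tx \quad\text{subject to } Ax=b,\ x\ge 0 .$$

A common way to stop an interior point method is to choose a set $K$ of variables and put them equal to zero. We call $K$ *decisive* if the system

$$Au=b,\qquad u\ge0,\qquad u_j=0\quad(j\in K) \tag{1}$$

is solvable and all its solutions are optimal.

Let $p$ and $q$ be the dimensions of the primal and dual optimal faces. Let a feasible $x$ and a feasible dual slack $z$ have objective errors $\gamma_P,\gamma_D<1$. Mizuno, Saigal and Orlin [5, Corollary 5] proved that $\{j: x_j<(1-\gamma_P)/(1+p)\}$ is decisive if

$$x_jz_j<\frac{(1-\gamma_P)(1-\gamma_D)}{(1+p)(1+q)}\quad\text{for all } j. \tag{2}$$

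When $p$ and $q$ have order $n$, this requires a duality gap of order $1/n$. When the optimum is unique, any gap below $1/2$ is enough [5, Corollary 3].

We ask how much of this loss a better rule can recover. The rule may be an arbitrary function of all coordinates of all earlier iterates. Like the rules of [5], it does not read the columns of $A$. The table gives the answer for a fixed $\beta\in(0,1/3]$, on which the implied constants may depend. The last column holds for infinitely many $n$.

| The rule reads | Some rule always succeeds at gap | Every deterministic rule can fail at gap |
|---|---|---|
| one positive feasible pair | below $4/(n+3)$ | $4/n$ |
| a trajectory in the $\ell_\infty$ neighborhood of radius $\beta$ | $n^{-1/2}/6$ | $O(n^{-1/2})$ |
| a trajectory in the $\ell_2$ neighborhood of radius $\beta$ | $n^{-1/3}/400$ | $O(n^{-1/3}\log^{4/3}n)$ |
| the central path, to relative accuracy $\beta$ | $n^{-1/3}/400$ | $O(n^{-1/3})$ |

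The closest other results concern the optimal partition. Ye [11] and Mehrotra and Ye [4] showed that it can be read from well centered iterates. For unimodular problems, the standard estimates on the central path [8] guarantee this once the gap is below $1/n$. El-Bakry, Tapia and Zhang [3] studied indicators for zero variables, including Tapia's ratio of successive iterates, which is the rule behind the last two rows of the table. Resende, Tsuchiya and Veiga [6] treated face identification for networks. Cartis and Yan [1] obtained earlier predictions, depending on conditioning, by perturbing the problem. We know of no earlier rule of our kind that is guaranteed on all unimodular problems at a gap of larger order than $1/n$. Nor do we know of a lower bound against rules that use the whole trajectory.

Section 2 fixes the notation and the model. Section 3 contains the examples and the matching rules, and Section 4 discusses their scope.

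## 2. Notation and definitions

The primal and dual problems are

(P) Minimize $c^Tx$ subject to $x\in G=\{x: Ax=b,\ x\ge0\}$,

(D) Maximize $b^Ty$ subject to $A^Ty+z=c,\ z\ge0$.

Let $F$ be the set of feasible slacks $z$ and $v^*$ the optimal value. A *pair* is an element $(x,z)$ of $G\times F$, and its *gap* is $x^Tz$. We write $x(S)=\sum_{j\in S}x_j$, and $\bar K$ for the complement of $K$.

**Assumption 1.** The data are integral, $A$ has full row rank, and every basis of $A$ has determinant $\pm1$.

**Assumption 2.** There is a pair with $x>0$ and $z>0$.

The polyhedra $G$ and $F$ have integral vertices. Fix an integral optimal pair $(x^*,z^*)$. If $A$ is reduced to $[I,R]$, then $R$ is totally unimodular, and (D) amounts to minimizing $z^Tx^*$ subject to $[-R^T,I](z-c)=0$, $z\ge0$. This is again a problem of the form (P). Hence every statement about $x$ has a *mirror image* about $z$. By complementary slackness, $K$ is decisive whenever some $x\in G$ vanishes on $K$ and some $z\in F$ vanishes on $\bar K$.

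We use two standard facts [8]. First, there is a partition $(B,N)$ of the indices such that all optimal pairs have $x_N=0$ and $z_B=0$, and some optimal pair has $x_B>0$ and $z_N>0$. Second, any positive values of the products $x_jz_j$ are attained by a unique pair, which depends continuously on them. The choice $x_jz_j=\mu$ gives the central path $(x(\mu),z(\mu))$.

Let $(x,z)$ and $(\hat x,\hat z)$ be positive pairs with products $\mu\omega_j$ and $\mu\hat\omega_j$, and put $r_j=x_j/\hat x_j$. The relation $(x-\hat x)^T(z-\hat z)=0$ can be written as

$$\sum_j\omega_j\frac{(r_j-1)^2}{r_j}=\sum_j(\omega_j-\hat\omega_j)(r_j-1). \tag{3}$$

Fix $0<\beta\le1/3$. A *record* is a continuous family of positive vectors $(x^\mu,z^\mu)$, $\mu_0\le\mu<\infty$, and its *level* is $n\mu_0$. We consider three kinds.

- A *wide record* consists of pairs with $|x^\mu_jz^\mu_j/\mu-1|\le\beta$ for all $j$.
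- A *narrow record* consists of pairs with $\sum_j(x^\mu_jz^\mu_j/\mu-1)^2\le\beta^2$.
- A *reading* satisfies $|x^\mu_j/x_j(\mu)-1|\le\beta$ and $|z^\mu_j/z_j(\mu)-1|\le\beta$ for all $j$. It need not be feasible.

The last three rows of the table refer to the level. It is the final gap of the central path for a reading, and the final gap up to a factor $1\pm\beta$ otherwise.

A *rule* maps an observation, which is a pair or a record, to a set $K$. It may also use any information that is unchanged when the variables are renumbered, such as $v^*$, $p$, $q$ and the objective values. An observation of a problem *defeats all rules* if, for each deterministic rule, the variables can be numbered so that the returned set is not decisive.

## 3. The main results

Lemma 1 describes two groups of arcs that a rule must tell apart. Theorem 2 makes them identical in one central pair, which shows that (2) is asymptotically sharp. Theorem 3 makes them identical throughout a record, and Corollary 4 covers randomized rules. Lemma 5 then isolates the use of unimodularity. It leads to Theorems 6 and 7 and Corollary 8, which give the matching rules.

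The examples are uncapacitated flow problems, with one redundant row deleted in each component. The slack of an arc is its cost, plus the potential of its head, minus the potential of its tail.

A *ring* has $L\ge2$ nodes in cyclic order and no supplies. Each node is joined to the next by a *bundle* of $\ell$ parallel arcs. The arcs of one bundle cost 1 and the others cost 0. On a ring, $x_j=L\mu$ and $z_j=1/L$ is the central path.

**Lemma 1.** *Let a network consist of a ring and a second component. Suppose the latter contains $m$ arc-disjoint paths of $\ell$ arcs each, called bridges, and that every optimal solution is positive on all arcs of some bridge. Call the set of ring and bridge arcs the pool. Suppose an observation is the same on all arcs of the pool.*

(a) *If $\ell=1$, the observation defeats all rules.*

(b) *For each randomized rule there is a numbering under which it succeeds with probability at most $\max(m,L)2^{-\ell}$.*

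**Proof.** A decisive set is disjoint from some bridge. It also contains a whole bundle, since otherwise we could add a unit of flow around the ring to a solution of (1). Renumbering the pool does not change the input of the rule.

Let $\ell=1$. If the rule returns at least $m$ indices of the pool, give $m$ of them to the bridges. Otherwise give all of them to bridges. In either case the set is not decisive.

For (b), number the pool uniformly at random. If $K$ contains at most half of the pool, it contains a given bundle with probability at most $2^{-\ell}$. Otherwise it misses a given bridge with probability at most $2^{-\ell}$. Take a union bound and average over the choices of the rule. □

**Theorem 2.** *For all $p,q\ge1$ there is a flow problem with $n=p+q+2$ arcs and optimal faces of dimensions $p$ and $q$, whose central pair with*

$$x_jz_j=\frac1{(1+p)(1+q)}$$

*defeats all rules. This pair has $\gamma_P=1/(1+p)$ and $\gamma_D=1/(1+q)$. For $p=q$ its gap is $4/n$.*

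**Proof.** Take a ring with $L=q+1$. In a second component, send one unit from a source to a sink over $p+1$ parallel bridges of cost 0. The constant vectors $x_j=1/(1+p)$ and $z_j=1/(1+q)$ form a pair, for any $\ell$.

An optimal $x$ distributes one unit over the bridges and vanishes on the ring. An optimal $z$ vanishes on the bridges and distributes one unit over the bundles. This gives the two dimensions. Now take $\ell=1$, for which the objective errors are as stated, and apply Lemma 1. □

Thus the right side of (2) cannot be multiplied by any constant greater than 1, whatever rule is used. In this example a second iterate would separate the two groups, since only the flow on the ring decreases with $\mu$. The next theorem removes that difference.

**Theorem 3.** *Fix $\beta\in(0,1/3]$. In each case below there are, for infinitely many $n$, a flow problem with $n$ arcs, costs in $\{0,1\}$ and supplies in $\{0,\pm1\}$, and an observation of the stated kind that defeats all rules:*

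(a) *a wide record of level $O(n^{-1/2})$;*

(b) *a reading of level $O(n^{-1/3})$;*

(c) *a narrow record of level $O(n^{-1/3}\log^{4/3}n)$.*

**Proof.** We keep $\ell$ general for later use; the theorem is the case $\ell=1$. Parallel arcs serve as weights in the barrier, as repeated constraints do in [2].

*The network.* Choose integers $k\ge0$, $M=2k+1$ and $d>M$, and a multiple $L$ of $d$ with $L\ge6d^2\ell$. Take a ring with $L$ bundles. The second component has a source of supply 1, a sink, and $M$ layers numbered $-k,\dots,k$. Each layer has nodes $P_1,Q_1,\dots,P_d,Q_d$ and

- a *link* arc from $P_i$ to $Q_i$, for each $i$;
- a *span*, which is a directed path of $\ell$ arcs from $Q_i$ to $P_{i+1}$, for each $i<d$;
- $L$ parallel *return* arcs from $Q_d$ to $P_1$.

The links and spans form a path of at most $2d\ell$ arcs, the *spine* of the layer.

For each $i$, we join $P_i$ of each layer to $Q_i$ of the next by $L/d$ parallel *inner feeders*. In the same way, $L/d$ *outer feeders* join the source to each $Q_i$ of the first layer, and each $P_i$ of the last layer to the sink. Return arcs cost 1, and all other arcs of this component cost 0.

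The bridges are the spans of layer 0. As $d>M$, there is a path of cost 0 from the source to the sink, using one span in each layer. Hence an optimal flow uses no return arc, and it must cross layer 0 on a bridge. So Lemma 1 applies to any observation that is the same throughout the pool.

We take $\mu_0=2/(dL)$. Counting arcs gives

$$n\le L(\ell+3M+1),\qquad n\mu_0\le 2(\ell+3M+1)/d. \tag{4}$$

*A nominal pair.* For $\mu\ge\mu_0$ put $t=L\mu\ge2/d$, and define $(\hat x,\hat z)$ as follows.

| Arc | $\hat x_j$ | $\hat z_j$ | $\hat\omega_j=\hat x_j\hat z_j/\mu$ |
|---|---|---|---|
| ring or span | $t$ | $1/L$ | $1$ |
| link | $t-1/d$ | $\mu/(t-1/d)$ | $1$ |
| return | $\mu$ | $1-Z$ | $1-Z$ |
| inner feeder | $1/L$ | $t$ | $1$ |
| outer feeder | $1/L$ | in $[t,t+Z]$ | in $[1,1+Z/t]$ |

Here $Z$ is the sum of $\hat z$ along a spine. The flow $\hat x$ is feasible: an amount $t$ circulates in each layer, and the unit of supply crosses the layer by cancelling $1/d$ on every link.

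To obtain $\hat z$, let the potential rise along each spine by the listed slacks, and shift the layers so that the inner feeders have slack $t$. Put the source $t$ below $P_1$ of the first layer, and the sink $t$ above $Q_d$ of the last. This defines $\hat z$ on the outer feeders.

On a spine we have $1/L\le\hat z_j\le2/L$, so

$$Z\le 3d\ell/L,\qquad \max(Z,\,Z/t)\le\varepsilon:=2d^2\ell/L. \tag{5}$$

*Proof of* (a). Take $k=0$ and $L=d^2\ell\lceil2/\beta\rceil$. Then $\varepsilon\le\beta$, so the nominal pairs form a wide record. They are the same throughout the pool. For $\ell=1$, (4) gives $n=O(d^2)$ and level $O(1/d)$.

*A comparison estimate.* Let $(x,z)$ be a positive pair with products $\mu\omega_j$, and put $r_j=x_j/\hat x_j$. Suppose that $\omega_j=\hat\omega_j$ outside a set $H$, while on $H$ we have $\omega_j=1$ and $|\hat\omega_j-1|\le\eta$, where $0<\eta\le1/4$. Let $E$ be the left side of (3), and $U=\sum_{j\in H}|r_j-1|$.

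For all $r>0$ we have $(r-1)^2/r\ge2\eta|r-1|-2\eta^2$. Indeed, the left side is at least $(r-1)^2/2$ if $r\le2$, and at least $(r-1)/2$ if $r\ge2$. With (3) this gives $2\eta U-2\eta^2|H|\le E\le\eta U$. Hence

$$U\le2\eta|H|,\qquad E\le2\eta^2|H|. \tag{6}$$

*Proof of* (b). Take $k=0$ and $L=d^3\ell\lceil12/\beta\rceil$. Apply (6) to the central pair, with $\eta=\varepsilon$ and with $H$ the set of the $3L$ return arcs and feeders. Then $U\le6\varepsilon L$.

By conservation on an initial part of the spine, the flow on a bridge is a signed sum of flows on distinct arcs of $H$. Therefore each bridge arc satisfies

$$\frac{|x_j(\mu)-t|}{t}\le\frac{U\max(1,t)}{Lt}\le3\varepsilon d\le\frac\beta2 .$$

So we obtain a reading from the central path by replacing its entries on the bridges by $(t,1/L)$, which are its entries on the ring. For $\ell=1$, (4) gives $n=O(d^3)$ and level $O(1/d)$.

*Proof of* (c). Take $L=64d^3\ell$ and $k=\lceil6\log_2L\rceil$, where $\ell=O(\log d)$ and $d$ is large. Then $d>M$ and $d\ge\ell$. We center the outer feeders and show that the disturbance decays geometrically toward layer 0. The argument follows the energy proof of Saint-Venant's principle [9].

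Let $(x,z)$ be the pair with $\omega_j=1$ on the $2L$ outer feeders and $\omega_j=\hat\omega_j$ elsewhere. It equals the nominal pair on the ring. By (5), and (6) with $\eta=Z/t$,

$$E\le\frac{36d^2\ell^2}{Lt^2}\le\frac{\ell}{dt^2}\le\min(d\ell,\ t^{-2}). \tag{7}$$

For $0\le i\le k$, let $E_i$ be the part of $E$ that comes from arcs with both ends in the layers $-i,\dots,i$. The vector $\xi=x-\hat x$ is a circulation. There is a potential $\rho$ such that $z_j-\hat z_j$ is the increase of $\rho$ along arc $j$.

Consider layer $i$ or $-i$, and let $Y=\sum|1/r_j-1|$, summed over its spine. The Cauchy–Schwarz inequality gives

$$Y^2\le E_i\sum 1/r_j\le E_i(2d\ell+Y).$$

As $E_i\le d\ell$, we get $Y\le2d\ell$, and then $Y^2\le4d\ell E_i$. On the spine $z_j=\hat z_j/r_j$ and $\hat z_j\le2/L$. So on this layer

$$\max\rho-\min\rho\le 4\sqrt{d\ell E_i}\,/L. \tag{8}$$

Now let $i<k$. Consider the $L$ feeders entering layer $-i$, or the $L$ feeders leaving layer $i$. Either set carries total flow 1 in both $x$ and $\hat x$. So on either set $\sum\xi_j=0$ and $\sum r_j=L$, and the Cauchy–Schwarz inequality gives

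$$\sum|\xi_j|=\frac1L\sum|r_j-1|\le\sqrt{E_{i+1}/L}. \tag{9}$$

We have $\mu E_i=\sum\xi_j(\hat z_j-z_j)$, summed over the arcs counted in $E_i$. Collect this sum by nodes and use conservation of $\xi$. What remains, for each of the two sets of feeders, is a sum $\pm\sum\xi_j\rho(w_j)$, where $w_j$ is the end of $j$ in layer $\pm i$. As $\sum\xi_j=0$, each of these sums is bounded by the product of (8) and (9). Hence

$$\frac{2E_i}{dL}\le\mu E_i\le\frac8L\sqrt{\frac{d\ell\,E_iE_{i+1}}{L}},\qquad\text{so}\qquad E_i\le\frac{16d^3\ell}{L}E_{i+1}=\frac{E_{i+1}}4 .$$

Thus $E_0\le4^{-k}E$.

It remains to make the bridges agree exactly with the ring. Since $\omega_j\ge1/2$, every arc has $r_j+1/r_j\le2+2E\le L$. Also $\hat x_j\ge L^{-2}$, $\hat z_j\ge L^{-1}$ and $\omega_j/\hat\omega_j\ge1/2$. Hence $x_j,z_j\ge L^{-3}$ for all $j$.

On a bridge, (7) gives $|x_j-t|\le t\sqrt{LE_0}\le2^{-k}\sqrt L$. Both ends of the bridge are connected to the source by links and feeders, if directions are ignored. So the bridge lies on a fixed cycle containing no other bridge, and we send $t-x_j$ around that cycle. Doing this for all bridges changes each flow by at most $d\,2^{-k}\sqrt L\le2^{-k}L$.

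Next replace $\rho$ on layer 0 by its value at the node $P_1$ of that layer. This restores the slack $1/L$ on every bridge arc. By (8) it changes each slack by at most $4d\ell\,2^{-k}/L\le2^{-k}$.

All relative changes are at most $2^{-k}L^4\le L^{-2}$. We therefore obtain a positive pair $(x^\mu,z^\mu)$, continuous in $\mu$ and equal to $(t,1/L)$ throughout the pool. Only the $ML$ return arcs have $\omega_j\ne1$, so

$$\Big(\sum_j(x^\mu_jz^\mu_j/\mu-1)^2\Big)^{1/2}\le Z\sqrt{ML}+\frac{3\sqrt n}{L^2}\le\frac38\sqrt{\frac{M\ell}{d}}+\frac{3\sqrt n}{L^2}.$$

This is at most $\beta$ for large $d$, so the record is narrow. For $\ell=1$, (4) gives $n=O(d^3\log d)$ and level $O((\log d)/d)$, which proves (c). □

Breaking ties at random does not change the exponents.

**Corollary 4.** *Allow an extra factor $O(\log^2n)$ in the gap $4/n$ of Theorem 2 and in the levels of Theorem 3. Then, for infinitely many $n$, every randomized rule has an instance on which it succeeds with probability at most $1/n$.*

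**Proof.** Use the same networks with $\ell=\lceil8\log_2d\rceil$, taking $p=q=d-1$ in Theorem 2. In all cases $m\le L\le n=O(d^3\log^2d)$, so the bound of Lemma 1(b) is at most $1/n$ for large $d$. The gap in Theorem 2 becomes $4\ell^2/n$. By (4), the level becomes $O(n^{-1/2}\log^2n)$ in case (a) and $O(n^{-1/3}\log^{5/3}n)$ in cases (b) and (c). □

We now turn to the rules. They apply to every problem satisfying Assumptions 1 and 2.

A subspace is *regular* if each nonzero vector of minimal support in it is a multiple of a $\{0,\pm1\}$ vector. These $\{0,\pm1\}$ vectors are called *elementary*. The kernel and the row space of $A$ are regular, and so are their coordinate projections [10]. We say that $h$ *conforms* to $w$ if $h_jw_j>0$ whenever $h_j\ne0$. Every vector of a regular subspace is a nonnegative combination of elementary vectors conforming to it [7].

Let $V\subseteq\mathbb R^B$ be the row space of $A_B$. It contains $z_B=(z-z^*)_B$ for every $z\in F$. For $w\in V$ put $\operatorname{val}(w)=w^Tx^*_B$. This is an integer when $w$ is elementary.

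**Lemma 5.** *Let $x\in G$ and $\gamma=c^Tx-v^*$.*

(a) *Every elementary $h\in V$ satisfies $|h^Tx_B-\operatorname{val}(h)|\le\gamma$.*

(b) *Every $z\in F$ satisfies $x_B^Tz_B\le(1+\gamma)z^Tx^*$.*

(c) *If $x(K\cap B)<1-\gamma$, then some optimal solution of* (P) *vanishes on $K$.*

**Proof.** (a) The vector $x_N=(x-x^*)_N$ lies in the projection of $\ker A$ on $N$. Write $x_N=\sum\lambda_ig^i$, where $\lambda_i\ge0$ and the $g^i\ge0$ are elementary in that projection.

Since $h$ has minimal support, the columns of $A_B$ outside this support span a hyperplane of the column space of $A_B$. So that column space has a basis $I\subseteq B$ which meets the support of $h$ exactly once.

Extend $g^i$ to a vector $\tilde g^i\in\ker A$ supported in $I\cup N$. A kernel vector supported in $I\cup N$ is determined by its part on $N$. Hence $\tilde g^i$ has minimal support, and as it has an entry 1, it is elementary. It follows that $|h^T\tilde g^i_B|\le1$. Moreover the integer $c^T\tilde g^i$ equals $z_N^Tg^i$ for an optimal $z$ with $z_N>0$, so it is at least 1.

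The vector $x-x^*-\sum\lambda_i\tilde g^i$ lies in $\ker A$ and is supported in $B$. It therefore has cost 0 and is orthogonal to $h$. The first fact gives $\sum\lambda_i\le\gamma$, and the second then gives (a).

(b) Write $z_B$ as a nonnegative combination of elementary vectors $h\ge0$. Applying (a) to an optimal solution that is positive on $B$ shows that $\operatorname{val}(h)>0$, so $\operatorname{val}(h)\ge1$. Hence $h^Tx_B\le(1+\gamma)\operatorname{val}(h)$, and we sum these inequalities.

(c) This is the integrality argument of [5]. The function $u(K\cap B)+c^Tu-v^*$ is nonnegative on $G$, integral at vertices, and less than 1 at $x$. So it vanishes at a vertex. □

**Theorem 6.** *Let $(x,z)$ be a positive pair with gap $\gamma$.*

(a) *Order the indices by increasing $x_j/z_j$, and let $K$ be the longest initial segment with $x(K)<1$. If $\gamma<4/(n+3)$, then $K$ is decisive.*

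(b) *Let $\sigma=\min_j\sqrt{x_jz_j}$, and let $(x',z')$ be any pair with gap $\delta<\sigma/(1+\gamma+\sigma)$. Then the set*

$$K=\{j:\ x'_j\sqrt{z_j}\le z'_j\sqrt{x_j}\}$$

*is decisive.*

**Proof.** (a) We claim that $z(\bar K)<1$. If $\bar K$ is not empty, let $i$ be its first index, and put $\theta=x_i/z_i$ and $g_j=\sqrt{x_jz_j}$. Then $x_j\le g_j\sqrt\theta$ for $j\le i$, and $z_j\le g_j/\sqrt\theta$ for $j\ge i$. Since $x(K\cup\{i\})\ge1$,

$$z(\bar K)\le\Big(\sum_{j\le i}g_j\Big)\Big(\sum_{j\ge i}g_j\Big)\le\frac14\Big(g_i+\sum_jg_j\Big)^2\le\frac{(n+3)\gamma}4<1 .$$

By integrality, a vertex of $G$ vanishes on $K$ and a vertex of $F$ vanishes on $\bar K$.

(b) For $j\in K$ we have $x'_j\le x_jz'_j/\sigma$. Lemma 5(b) gives

$$x'(K\cap B)\le(1+\gamma)\delta/\sigma<1-\delta .$$

By Lemma 5(c), an optimal solution vanishes on $K$. For $j\in\bar K$ we have $z'_j\le z_jx'_j/\sigma$, and the mirror image of the argument gives an optimal slack that vanishes on $\bar K$. □

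On the central path a larger gap is enough.

**Theorem 7.** *Let $\mu,\mu'>0$ satisfy $n(\mu+\mu')<n^{-1/3}/5$. Suppose that*

$$x_j(\mu)\ge2x_j(\mu')\ \text{ for } j\in K,\qquad z_j(\mu)\ge2z_j(\mu')\ \text{ for } j\in\bar K .$$

*Then $K$ is decisive.*

**Proof.** By symmetry it suffices to find an optimal solution of (P) that vanishes on $J=K\cap B$. All vectors below are indexed by $B$. Put $\delta=n(\mu+\mu')$ and $\kappa=n^{1/3}$, so that $5\kappa\delta<1$. Let $x=x_B(\mu)$, $x'=x_B(\mu')$ and $\Delta=x-x'$. By Lemma 5(a), every elementary $h\in V$ satisfies

$$|\Delta^Th|\le\delta,\qquad |h^Tx'-\operatorname{val}(h)|\le\delta. \tag{10}$$

The vector $\phi=z_B(\mu')/\mu'-z_B(\mu)/\mu$ lies in $V$. Its entries are $\phi_j=\Delta_j/(x_jx'_j)$, so it has the signs of $\Delta$.

Put $\|w\|=\sum_j\min(x_j,x'_j)|w_j|$. Call an elementary vector $h$ conforming to $\phi$ *heavy* if $\|h\|>\kappa\Delta^Th$. Starting from $\phi$, and as long as a heavy vector conforms to the remainder, subtract the largest multiple of it that reverses no sign. Each step shrinks the support.

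We end with $\phi=\chi+\psi$, where $\chi$ is the total subtracted and both parts conform to $\phi$. Then $\|\chi\|\ge\kappa\Delta^T\chi$. No heavy vector conforms to $\psi$, and $x'_j\le\min(x_j,x'_j)+|\Delta_j|$. Decomposing into elementary vectors, we obtain

$$\sum_jx'_j|w_j|\le(\kappa+1)\Delta^Tw\quad\text{for every } w\in V \text{ conforming to }\psi. \tag{11}$$

Let $T$ be the support of $\psi$.

*Step 1: $x'(J\setminus T)\le2\kappa\delta$.* Since $|\chi_j|\le|\phi_j|$, we have $\min(x_j,x'_j)^2\chi_j^2\le\Delta_j\chi_j$. The Cauchy–Schwarz inequality gives

$$\kappa\Delta^T\chi\le\|\chi\|\le\sqrt{n\,\Delta^T\chi},$$

so $\Delta^T\chi\le n/\kappa^2=\kappa$. For $j\in J\setminus T$ we have $\Delta_j\chi_j=\Delta_j^2/(x_jx'_j)\ge1/2$. Hence $|J\setminus T|\le2\kappa$.

Each $j\in J$ lies in the support of an elementary $h$ conforming to $\phi$. Therefore $x'_j\le\Delta_j\le\Delta^Th\le\delta$, and the claim follows.

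*Step 2: $\operatorname{val}(\psi)=0$.* If $h$ is elementary and conforms to $\psi$, then (10) and (11) give $|\operatorname{val}(h)|\le(\kappa+2)\delta<1$. So $\operatorname{val}(h)=0$, and $\psi$ is a combination of such vectors.

*Step 3.* Call $w\in V$ an *obstruction* if $\operatorname{val}(w)>0$ and $w_j\le0$ for all $j\notin J\cup T$. Suppose that no optimal solution vanishes on $J$. Then $b$ is not a nonnegative combination of the columns in $B\setminus J$, and Farkas' lemma provides an obstruction. Choose an obstruction $w$ whose support outside $T$ is minimal.

For large $\lambda$, the vectors $w+\lambda\psi$ and $w-\lambda\psi$ have on $T$ the signs of $\psi$ and $-\psi$, respectively. By Step 2 both have positive value. So there are elementary vectors $h^+$ and $h^-$, conforming to them respectively, with $\operatorname{val}(h^\pm)\ge1$.

These are again obstructions. By minimality, outside $T$ they have the same support and signs as $w$. As their entries are $0,\pm1$, they coincide outside $T$. Thus $h^+-h^-$ conforms to $\psi$, and (10) and (11) give

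$$\sum_{j\in T}x'_j\big(|h^+_j|+|h^-_j|\big)\le(\kappa+1)\Delta^T(h^+-h^-)\le2(\kappa+1)\delta .$$

One of the two vectors, say $h$, therefore has $\sum_{j\in T}x'_j|h_j|\le(\kappa+1)\delta$. Outside $T$ it is positive only on $J$. By (10) and Step 1,

$$1\le\operatorname{val}(h)\le h^Tx'+\delta\le2\kappa\delta+(\kappa+1)\delta+\delta\le5\kappa\delta<1,$$

a contradiction. □

**Corollary 8.** *Let $\beta\le1/3$.*

(a) *For a wide record of level at most $n^{-1/2}/6$, Theorem 6(b) yields a decisive set when $(x,z)$ is the pair at $\mu=1/n$ and $(x',z')$ is the pair at $\mu_0$.*

(b) *For a narrow record or a reading of level at most $n^{-1/3}/400$, the set $K=\{j:\ x_j^{64\mu_0}\ge8x_j^{\mu_0}\}$ is decisive.*

**Proof.** (a) Here $\gamma\le4/3$, $\sigma^2\ge2/(3n)$ and $\delta\le2/(9\sqrt n)$. Hence $(1+\gamma+\sigma)/\sigma\le4\sqrt n<1/\delta$.

(b) We first check that $x_j^\mu$ is within a factor 2 of $x_j(\mu)$. This is clear for a reading. For a narrow record, let $r_j=x_j(\mu)/x_j^\mu$ and $s=(\sum_j(r_j-1)^2)^{1/2}$. By (3), $s^2/(1+s)\le\beta s$, so $s\le1/2$.

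It follows that $x_j(64\mu_0)/x_j(\mu_0)$ is at least 2 on $K$ and at most 32 on $\bar K$. In the second case $z_j(64\mu_0)/z_j(\mu_0)\ge2$. As $65n\mu_0<n^{-1/3}/5$, Theorem 7 applies. □

## 4. Concluding remarks

The gain from $1/n$ to $n^{-1/3}$ depends on asking, as in [5], for *some* face of optimal solutions. The optimal partition cannot be found that early from a reading.

To see this, take a ring with $\ell=1$ and an arc $e$ of cost 0 in it. Add a source of supply 1 and a sink. Join them by $L$ parallel arcs and by a path of three arcs whose middle arc is $e$, all new arcs having cost 0. Then $e$ is the only ring arc in $B$. On the central path the parallel arcs have slack at least $L\mu$, so the path carries at most $3/L$. The other ring arcs carry a common flow of at least $(L-1)\mu$, and $e$ carries at most $3/L$ more. Hence a reading of level $O(1/n)$ can be the same on all ring arcs.

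The lower bounds concern rules that do not read $A$. With access to $A$ one can pass from any feasible point to a vertex of no greater cost, and this vertex is optimal once the gap is below 1. The records in Theorem 3(a) and (c) are worst case trajectories in their neighborhoods, and we do not claim that a particular algorithm generates them. Theorem 3(b) concerns the central path itself. We do not know whether the factor $\log^{4/3}n$ in Theorem 3(c) can be removed.
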